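# THE PRICE OF AN UNKNOWN DESIGN IN NONPARAMETRIC REGRESSION FOR FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We study regression on a random curve whose law has a density $g\ge c_g>0$ with respect to a Gaussian measure. In finite dimension, knowing $g$ does not change the minimax rate over a Hölder class. We show that it does for curves, and we find the exact cost of not knowing it. For the Wiener measure, a $\beta$-Hölder regression function, $n$ responses, $N\ge n$ curves and an unknown $g\le M$, the minimax mean integrated squared error has order $(\ln n)^{-3\beta}+(\ln\min(M,N))^{2\beta}(\ln N)^{-3\beta}$. One estimator attains this rate for all $\beta\in(0,1]$ and $M\ge2$. We also obtain exact prediction rates when the curves are an unknown Lipschitz image of a Gaussian process.

**Key-Words:**

- *functional data; nonparametric regression; unknown design; minimax rates; unlabelled data; metric entropy.*

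**AMS Subject Classification:**

- 62G08, 62C20, 60B11.

## 1. INTRODUCTION

The nonparametric theory of regression on curves is built on small ball probabilities (see [11]). If the covariate behaves like a Brownian motion and the regression function is $\beta$-Hölder, kernel estimators have a squared error of order $(\ln n)^{-\beta}$. Rates of this type are optimal at a fixed point (see [20] and [5]) and for a least favourable design (see [21]). Kernel estimators need no information on the law of the covariate.

Series estimators follow another route. Chesneau, Kachour and Maillot [6] fix a reference measure $\nu$ and suppose that the covariate has a density $g\ge c_g>0$ with respect to $\nu$. They estimate the wavelet coefficients of the regression function with the weights $1/g(X_i)$, and measure the error in $\mathbb L_2(\nu)$. The density $g$ has to be known, and the case of an unknown $g$ is one of the open problems that close their paper.

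Existing results suggest that this assumption is only a convenience. On $[0,1]^d$, local averaging attains the optimal rate of [25] without using $g$. Under covariate shift, nearest neighbour rules [15] and, for bounded likelihood ratios, kernel ridge regression [19] can also dispense with the weights. Likewise, unlabelled observations do not improve the usual rates in the finite-dimensional models of [17]. The known separations concern models without smoothness [24], smoothness defined through the design density [3], or specially constructed families of classifiers (see [10] and [12]).

We prove that for functional data the assumption changes the rate, already for ordinary Hölder functions. Let $\nu$ be the Wiener measure on $C[0,1]$ or $\mathbb L_p[0,1]$. When $g$ is known, the minimax risk has order $(\ln n)^{-3\beta}$, however large $g$ may be. When it is only known that $c_g\le g\le M$, the minimax risk has order

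$$(\ln\min(M,n))^{2\beta}\,(\ln n)^{-3\beta}.$$

Thus, under the sole condition $g\ge c_g$ of [6], no estimator improves on the kernel rate unless it has further information on $g$. We determine exactly how much of the loss is recovered from curves observed without responses. We also show that a gap exists for every Gaussian measure with a polynomial small ball exponent, on any separable Banach space. Finally, we establish a similar gap, again with exact rates, when the error is measured under the law of the covariate itself.

The rate for a known design serves here as a benchmark. On Hilbert spaces it is closely related to the Hermite approximation bounds of [1], and the order $(\ln n)^{-3/2}$ occurs in the lower bound of [7] for randomized quadrature. Our contribution concerns unknown designs. The main upper bound rests on an entropy estimate for Lipschitz functionals in an exponential Orlicz norm. The matching lower bound uses a max-stable random field to perturb the design and the regression function together.

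Section 2 presents the assumptions and the entropy estimate. Section 3 treats the model of [6], and Section 4 the prediction problem. All proofs are in Section 5.

## 2. REFERENCE MEASURES AND HÖLDER CLASSES

### 2.1. Gaussian reference measures

Let $(S,\|\cdot\|)$ be a separable Banach space with closed balls $B(x,h)$. Let $\nu$ be a centered Gaussian measure on $S$, and let $W$ have law $\nu$. For some $s>0$, we consider the following conditions.

**(A1)** We have $-\ln\nu(B(0,h))\asymp h^{-1/s}$ for $0<h\le1$.

**(A2)** There is an almost surely convergent representation $W=\sum_{i\ge1}\xi_i\varphi_i$, with $\varphi_i\in S$ and $\xi_i$ i.i.d. $\mathcal N(0,1)$, such that, for all $j\ge0$ and all real $t_i$,

$$\Big\|\sum_{2^j\le i<2^{j+1}}t_i\varphi_i\Big\|\le C2^{-js}\max_i|t_i|.$$

Both conditions hold in the two standard settings below (see [18] for (A1)).

- For the Wiener measure on $C[0,1]$ or $\mathbb L_p[0,1]$, $1\le p<\infty$, we have $s=1/2$. The Faber–Schauder expansion gives (A2).
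- For a Gaussian measure on a Hilbert space with covariance eigenvalues $\lambda_i\asymp i^{-1-2s}$, the Karhunen–Loève expansion gives (A2).

Condition (A1) is assumed throughout. We set

$$a=s+1\ \text{ if (A2) holds},\qquad a=s+1/2\ \text{ otherwise}.$$

### 2.2. Hölder classes and their approximation

For $0<\beta\le1$, let

$$\mathcal F_\beta=\{f:S\to[-1,1];\ |f(x)-f(y)|\le\|x-y\|^\beta\ \text{for all }x,y\},\qquad\mathcal L=\mathcal F_1.$$

We write $\|\cdot\|_\mu$ for the norm of $\mathbb L_2(\mu)$, and $[t]_x^y=\min(\max(t,x),y)$.

**Theorem 2.1.** *There is a constant $C$ with the following property. For every integer $k\ge1$, there are a Borel set $S_k$ with $\nu(S_k)\ge1-e^{-k}$ and a finite set $\mathcal N_k$ of Borel functions $S\to[-1,1]$ with $\ln|\mathcal N_k|\le e^{Ck}$, such that every $u\in\mathcal L$ admits a $v\in\mathcal N_k$ satisfying*

$$\int\exp\Big(\frac{k^a|u-v|}{C}\Big)d\nu\le2,\qquad\sup_{S_k}|u-v|\le Ck^{-s}.\tag{2.1}$$

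The second bound is the familiar small ball accuracy. The first says that the error typically has the smaller order $k^{-a}$, with exponential tails. Consequently, a change of measure costs only the logarithm of its density.

To handle all $\beta$ at once, we associate with any finite set $\mathcal N$ of functions the set

$$\mathcal C_k(\mathcal N)=\{[2^jv]_{-1}^1;\ v\in\mathcal N,\ j\in\mathbb Z,\ 1\le2^j\le2k^a\},$$

and we put $\mathcal C_k=\mathcal C_k(\mathcal N_k)$.

## 3. REGRESSION WITH AN UNKNOWN DESIGN DENSITY

### 3.1. Problem statement

Let $N\ge n$. We observe i.i.d. curves $X_1,\dots,X_N$ with density $g$ with respect to $\nu$, and the responses

$$Y_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{3.1}$$

The $\epsilon_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the curves. The usual regression model corresponds to $N=n$.

Fix a known $c_g\in(0,1)$. For $2\le M\le\infty$, let $\mathcal G(M)$ be the set of densities with $c_g\le g\le M$. We compare the minimax risks for a known and an unknown design:

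$$R_n^*=\sup_{g\in\mathcal G(\infty)}\inf_{\hat f}\sup_{f\in\mathcal F_\beta}E\|\hat f-f\|_\nu^2,\qquad R_{n,N}(M)=\inf_{\hat f}\sup_{g\in\mathcal G(M)}\sup_{f\in\mathcal F_\beta}E\|\hat f-f\|_\nu^2.$$

Unlabelled curves play no role in $R_n^*$, since they can be simulated when $g$ is known.

**Remark 3.1.** We work with Hölder classes because, on the decomposition spaces of [6], an unknown $g\ge1/2$ can rule out even uniform consistency. Applied to the Walsh system on $[0,1]$, the construction used in [6] gives the Haar basis. Let $A$ be the union of $m$ independent uniform dyadic intervals of length $2^{-J}$, and take

$$g=\tfrac12+\mathbb 1_A/(2|A|),\qquad f=\pm(1-2\cdot\mathbb 1_A).$$

At level $j<J$, the function $\mathbb 1_A$ has at most $m$ nonzero coefficients, each at most $m2^{j/2-J}$ in modulus. It has none at higher levels. For $\theta\in(0,1)$, the suprema defining $\mathcal B_\infty^{\theta/2}$ and $\mathcal W^{2(1-\theta)}$ in [6] therefore tend to zero as $J\to\infty$. Now average over $A$, and let $J\to\infty$ and then $m\to\infty$. For either sign, the law of the data converges in total variation to that of uniform covariates with independent responses of law $\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)$.

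### 3.2. Estimator

Let $k_n=\lfloor\kappa\ln n\rfloor$, where $\kappa>0$ is small enough that $\ln|\mathcal C_{k_n}|\le\sqrt n$ for large $n$. Put $k=k_n$ and $K=k_N$.

We replace the unavailable weights $1/g(X_i)$ by calibration weights, in the spirit of [9]. Consider the vectors $w\in[0,1/c_g]^N$ with $w_i=0$ whenever $X_i\notin S_K$, and set

$$\|u\|_w^2=\frac1N\sum_{i=1}^Nw_iu(X_i)^2,\qquad D(w)=\max_{u,v\in\mathcal C_k\cup\mathcal C_K}\big|\|u-v\|_w^2-\|u-v\|_\nu^2\big|.$$

Among the minimizers of the convex function $D$, choose the one of least Euclidean norm. With these weights, define

$$\hat f\in\operatorname*{argmin}_{v\in\mathcal C_k}\Gamma(v),\qquad\Gamma(v)=\frac1n\sum_{i=1}^nw_i(Y_i-v(X_i))^2.\tag{3.2}$$

This estimator does not depend on $g$, $M$ or $\beta$.

### 3.3. Results

All results hold for $n$ large enough. The constants, and the threshold on $n$, depend only on $(S,\nu)$ and $c_g$. Our main result is the following.

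**Theorem 3.1.**

**(i)** *Under* (A1) *and* (A2)*, we have $R_n^*\asymp(\ln n)^{-2\beta(s+1)}$ and, uniformly in $N\ge n$ and $2\le M\le\infty$,*

$$R_{n,N}(M)\asymp\left(\frac1{(\ln n)^{s+1}}+\frac{\ln\min(M,N)}{(\ln N)^{s+1}}\right)^{2\beta}.\tag{3.3}$$

*The estimator* (3.2) *attains this rate. Both lower bounds hold under* (A1) *alone.*

**(ii)** *Under* (A1) *alone,*

$$R_{n,n}(\infty)\asymp(\ln n)^{-2\beta s},\qquad R_n^*\le C(\ln n)^{-\beta}R_{n,n}(\infty).$$

Under (A1) and (A2), formula (3.3) has three consequences.

- Without unlabelled curves, the rate for a known design is attainable if and only if $M$ stays bounded.
- The kernel rate $(\ln n)^{-2\beta s}$ is optimal as soon as $M$ is a positive power of $n$. Polynomially many unlabelled curves do not change this.
- For $M=\infty$, unlabelled curves restore the rate for a known design if and only if $\ln N\gtrsim(\ln n)^{1+1/s}$. For the Wiener measure, this reads $\ln N\gtrsim(\ln n)^3$.

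The upper bound follows from an inequality valid for each design. Write $\ln_+=\max(\ln,0)$ and

$$\Delta_K(g)^2=\int\min\{K^{-a}(1+\ln_+g),\,K^{-s}\}^2\,g\,d\nu.$$

**Theorem 3.2.** *Under* (A1)*, for all $g\in\mathcal G(\infty)$, $\beta\in(0,1]$ and $f\in\mathcal F_\beta$, the estimator* (3.2) *satisfies*

$$E\|\hat f-f\|_\nu^2\le C\big((\ln n)^{-2a\beta}+\Delta_{k_N}(g)^{2\beta}\big).$$

*If $g$ is known and* (3.2) *is computed with $w_i=1/g(X_i)$, the second term can be omitted.*

## 4. PREDICTION WITH AN UNKNOWN DESIGN

### 4.1. Problem statement

We now measure the error under the law $\mu$ of the curves, so that there is no mismatch between the design and the loss. We keep (3.1) and suppose that

$$X_i=\Phi(W_i),\qquad i=1,\dots,N.$$

Here the $W_i$ are unobserved and i.i.d. with law $\nu$, and $\Phi:S\to S$ is 1-Lipschitz with $\|\Phi(0)\|\le1$. No relation between $f$ and $\Phi$ is assumed. Define

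$$Q_n^*=\sup_\Phi\inf_{\hat f}\sup_{f\in\mathcal F_\beta}E\|\hat f-f\|_\mu^2,\qquad Q_{n,N}=\inf_{\hat f}\sup_\Phi\sup_{f\in\mathcal F_\beta}E\|\hat f-f\|_\mu^2.$$

### 4.2. Results

**Theorem 4.1.** *Under* (A1) *and* (A2)*, we have $Q_n^*\asymp(\ln n)^{-2\beta(s+1)}$. Moreover, the following hold uniformly in $N\ge n$.*

**(i)** *If $S$ is a Hilbert space and $\lambda_i\asymp i^{-1-2s}$, then*

$$Q_{n,N}\asymp(\ln n)^{-2\beta(s+1)}+(\ln N)^{-2\beta(s+1/2)}.$$

**(ii)** *If $\nu$ is the Wiener measure on $S=C[0,1]$, then*

$$Q_{n,N}\asymp(\ln n)^{-3\beta}+(\ln N)^{-\beta}.$$

*The upper bounds are attained by estimators that do not depend on $\beta$.*

The price of an unknown design now depends on the norm. For the Wiener measure and $N=n$, the risk $(\ln n)^{-3\beta}$ becomes $(\ln n)^{-2\beta}$ in $\mathbb L_2[0,1]$ and $(\ln n)^{-\beta}$ in $C[0,1]$.

In contrast, there is no price when $\mu$ has a density with a bounded logarithmic moment.

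**Proposition 4.1.** *Let the curves have an arbitrary density $g$ with respect to $\nu$, and put $\ell(g)^2=\int(1+\ln_+g)^2g\,d\nu$. For $f\in\mathcal F_\beta$, the estimator* (3.2) *computed with $w_i=1$ satisfies*

$$E\|\hat f-f\|_\mu^2\le C\big(\ell(g)(\ln n)^{-a}\big)^{2\beta}.$$

For example, let $dX_t=b_t(X)dt+dW_t$ with $X_0=0$, where the unknown nonanticipative drift satisfies $\int_0^1b_t^2dt\le A$. Girsanov's formula gives $\ell(g)\le1+\sqrt A+A/2$, so the risk is $O((\ln n)^{-3\beta})$.

## CONCLUSION AND PERSPECTIVES

For functional data, knowledge of the design affects the minimax rate of Hölder regression. In the model of [6], the small ball rate is exactly the rate for an unrestricted unknown $g\ge c_g$, and (3.3) describes the whole transition to the rate for a known design. Two questions remain open.

- Does the upper bound in (3.3) hold without (A2)? Our general bounds differ by a factor of at most $(\ln N)^\beta$.
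- Our estimators search over very large finite sets. Can the same rates be attained in time polynomial in $N$?

## 5. PROOFS

The letters $C$ and $c$ stand for positive constants that depend only on $(S,\nu)$ and $c_g$, and may differ at each occurrence. We denote by $H_\alpha(\xi)$ the orthonormal Hermite polynomials in $\xi_1,\xi_2,\dots$, indexed by finitely supported multi-indices. The coefficients of a function $U$ in this basis are written $U_\alpha$. We often use the volume bound: for $\eta\le1$, an $\eta R$-separated subset of a $d$-dimensional ball of radius $R$ has at most $(3/\eta)^d$ points.

**Lemma 5.1.** *For every $k\ge1$, there is a set $Z_k\subset S$ with $|Z_k|\le e^{Ck}$ such that $S_k=\bigcup_{z\in Z_k}B(z,3k^{-s})$ satisfies $\nu(S_k)\ge1-e^{-k}$. Moreover, for some constant $C_1$,*

$$\nu\{x;\ \nu(B(x,6k^{-s}))<e^{-C_1k}\}\le2e^{-k}.\tag{5.1}$$

**Proof:** We follow [16]. Let $h=k^{-s}$, so that $\nu(B(0,h))\ge e^{-Ck}$. Let $\mathbb K$ be the unit ball of the Cameron–Martin space. By Lemma A.1(c), $\nu(A\sqrt k\,\mathbb K+B(0,h))\ge1-e^{-k}$ for a large constant $A$.

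Take for $Z_k$ a maximal subset of $A\sqrt k\,\mathbb K$ with mutual distances greater than $2h$. The balls $B(z,h)$, $z\in Z_k$, are disjoint, and each has measure at least $e^{-Ck}$ by Lemma A.1(b). This proves the first assertion.

For large $C_1$, the balls $B(z,3h)$ of measure less than $e^{-C_1k}$ have total measure at most $e^{-k}$. If $x$ lies in one of the other balls, then $B(x,6h)$ contains that ball. This gives (5.1). □

**Lemma 5.2.** *For every $k\ge1$, there is a set $\Lambda_k$ of at most $e^{Ck}$ multi-indices with the following property. Let $U(\xi)$ be square integrable, Hilbert space valued and Lipschitz in each coordinate, with $E\|\partial_iU\|^2\le Ai^{-1-2s}$ for all $i$. Then*

$$\sum_{\alpha\notin\Lambda_k}\|U_\alpha\|^2\le CAk^{-1-2s}.$$

**Proof:** Put $q=1+2s$, $b_i=\ln(1+(i/k)^q)$ and $\Lambda_k=\{\alpha;\ \sum_ib_i\alpha_i\le k\}$. Then

$$|\Lambda_k|\le e^k\prod_i(1-e^{-b_i})^{-1}=e^k\prod_i(1+(k/i)^q)\le\exp\Big(k+k\int_0^\infty\ln(1+t^{-q})dt\Big).$$

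Since $\sum_\alpha\alpha_i\|U_\alpha\|^2=E\|\partial_iU\|^2$, we also have

$$\sum_{\alpha\notin\Lambda_k}\|U_\alpha\|^2\le\frac Ak\sum_ib_ii^{-q}\le Ak^{-q}\int_0^\infty t^{-q}\ln(1+t^q)dt.$$

Both integrands are decreasing, and both are integrable because $q>1$. □

The next proposition is an $\mathbb L_2$ entropy bound that improves for functions with small support. For $0<p\le1$, let $\mathcal L_p=\{u\in\mathcal L;\ \nu(u\ne0)\le p\}$.

**Proposition 5.1.** *For all $k\ge1$ and $0<p\le1$, the class $\mathcal L_p$ can be split into at most $\exp(e^{Ck})$ sets of $\|\cdot\|_\nu$-diameter at most $Ck^{-a}\sqrt p$.*

**Proof:** *Case 1:* (A2) *holds.* Let $v=\sum_mv_mH_m$ be a bounded Lipschitz function on $\mathbb R$. Let $\zeta_\theta=\zeta\cos\theta+\zeta'\sin\theta$, where $\zeta,\zeta'$ are independent standard normal variables. As in [23], we use that $\zeta_\theta$ and $d\zeta_\theta/d\theta$ are independent and standard normal. Since $(y-z)^2\le2\big|y|y|-z|z|\big|$ and $(v|v|)'=2|v|v'$, we get

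$$2\sum_m(1-\cos^m\theta)v_m^2=E(v(\zeta_\theta)-v(\zeta))^2\le4\theta E|v(\zeta)v'(\zeta)|.$$

Multiply by $\theta^{-3/2}$ and integrate over $(0,1)$. For $m\ge1$, we have $1-\cos^m\theta\ge c$ on $[m^{-1/2}/2,m^{-1/2}]$. Hence

$$\sum_mm^{1/4}v_m^2\le CE|v(\zeta)v'(\zeta)|.\tag{5.2}$$

Now let $u$ be bounded and 2-Lipschitz on $S$, and view $u(W)$ as a function of $\xi$. By (A2) and Rademacher's theorem, $\sum_{2^j\le i<2^{j+1}}|\partial_iu|\le C2^{-js}$ almost surely. Put $b_i=\min\{(i/k)^{2s},(i/k)^{s/2}\}$. Summing over $j$ gives $\sum_ib_i|\partial_iu|\le Ck^{-s}$. Applying (5.2) in each coordinate, we obtain

$$\sum_\alpha\Big(\sum_ib_i\alpha_i^{1/4}\Big)u_\alpha^2\le Ck^{-s}\int|u|\,d\nu.$$

Let $\Pi$ be the orthogonal projection on the span of the $H_\alpha$ with $\sum_ib_i\alpha_i^{1/4}\le k$. Then

$$\|u\|_\nu^2\le E(\Pi u)^2+Ck^{-s-1}\int|u|\,d\nu.\tag{5.3}$$

The rank of $\Pi$ is at most $e^k\prod_i\sum_{m\ge0}\exp(-b_im^{1/4})$. The logarithm of the $i$-th factor is at most $C\ln(2/b_i)$ for $i\le k$, and at most $Ce^{-b_i}$ for $i>k$. These bounds sum to at most $Ck$, so the rank is at most $e^{Ck}$.

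The set $\Pi\mathcal L_p$ lies in a ball of radius $\sqrt p$. By the volume bound, it can be split into $\exp(e^{Ck})$ sets of diameter at most $k^{-a}\sqrt p$. Suppose that $\Pi u_1$ and $\Pi u_2$ lie in the same set, and let $d=\|u_1-u_2\|_\nu$. By (5.3) and the Cauchy–Schwarz inequality,

$$d^2\le k^{-2a}p+Ck^{-a}\sqrt{2p}\,d.$$

Therefore $d\le Ck^{-a}\sqrt p$.

*Case 2: $a=s+1/2$.* Let $u_1,\dots,u_R\in\mathcal L_p$ be $Ak^{-a}\sqrt p$-separated. It suffices to bound $R$ when $A$ is a large constant. On the Cameron–Martin space $\mathbb H$, consider the positive trace class operator

$$\Sigma=\frac1{Rp}\sum_{r=1}^RE(\nabla u_r\otimes\nabla u_r).$$

Lemma A.1(d) gives $\langle\Sigma z,z\rangle_{\mathbb H}\le\|z\|^2$ for $z\in\mathbb H$. Expand $W=\sum\xi_i\varphi_i$ in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$. Passing to the limit in the partial sums yields $\sum_i\sigma_i\xi_i^2\le\|W\|^2$.

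If the $m$-th largest eigenvalue $\sigma_m^*$ is positive, then (A1) and the Chernoff bound give

$$e^{-Cm}\le P(\|W\|\le m^{-s})\le P(\sigma_m^*\chi_m^2\le m^{-2s})\le(em^{-1-2s}/\sigma_m^*)^{m/2}.$$

Thus $\sigma_m^*\le Cm^{-1-2s}$. Interleaving a basis of the kernel if necessary, we can order the eigenbasis so that $\sigma_i\le Ci^{-1-2s}$.

Apply Lemma 5.2 to $U=(u_1,\dots,u_R)/\sqrt{Rp}$, for which $E\|\partial_iU\|^2=\sigma_i$. By Markov's inequality, at least half of the $u_r$ are within $Ck^{-a}\sqrt p$ of the span of $\{H_\alpha;\ \alpha\in\Lambda_k\}$. For large $A$, their projections are $k^{-a}\sqrt p$-separated in a ball of radius $\sqrt p$. Hence $R\le2(3k^a)^{|\Lambda_k|}\le\exp(e^{Ck})$. □

**Proof of Theorem 2.1:** We repeatedly correct an approximation on the set where it is poor. The scheme resembles the passage from a Poincaré inequality to exponential concentration in [13]. It works because the corrections can be made without increasing the Lipschitz constant.

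By Proposition 5.1, there is $\eta=Ck^{-a}$ such that each class $2\mathcal L_p$ has a partition into at most $\exp(e^{Ck})$ cells of diameter at most $\eta\sqrt p$. Put $t_m=2m\eta$. We construct nested finite partitions $\mathcal P_m$ of $\mathcal L$, and a center in $\mathcal L$ for each cell. If $c_m$ denotes the center of the cell of $\mathcal P_m$ containing $u$, we require

$$\nu(|u-c_m|>t_m)\le4^{-m}.\tag{5.4}$$

Start with $\mathcal P_0=\{\mathcal L\}$ and $c_0=0$. Given a cell of $\mathcal P_m$ with center $c_m$, define for each of its elements

$$Tu=[c_m]_{u-t_m}^{u+t_m}.$$

This function is 1-Lipschitz, being formed from maxima and minima of 1-Lipschitz functions. It lies between $u$ and $c_m$, so $Tu\in\mathcal L$. Furthermore,

$$|u-Tu|=\min(|u-c_m|,t_m),\qquad Tu-c_m\in2\mathcal L_{4^{-m}},$$

where the second assertion follows from (5.4).

Split the cell according to the cell of $2\mathcal L_{4^{-m}}$ that contains $Tu-c_m$. In each nonempty part, choose an element $u'$ and take $c_{m+1}=Tu'$ as the center. With $r_m=|Tu-Tu'|$, we have

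$$|u-c_{m+1}|\le\min(|u-c_m|,t_m)+r_m,\qquad\|r_m\|_\nu\le\eta2^{-m}.\tag{5.5}$$

Since $\nu(r_m>2\eta)\le4^{-m-1}$, inequality (5.4) holds at step $m+1$.

Stop at $J=\lceil1/\eta\rceil$, so that $\ln|\mathcal P_J|\le e^{Ck}$. For $m<J$, iterating (5.5) gives $|u-c_J|\le t_m+\sum_{m\le i<J}r_i$. The sum has norm at most $2\eta2^{-m}$, and so

$$\nu(|u-c_J|>2(m+1)\eta)\le4^{-m}.$$

This also holds for $m\ge J$, because $|u-c_J|\le2$. The first inequality of (2.1) follows for $c_J$.

Finally, put $h=k^{-s}$. Refine $\mathcal P_J$ so that two functions in the same cell differ by at most $h$ on $Z_k$, and hence by at most $7h$ on $S_k$. This multiplies the number of cells by at most $(3/h)^{|Z_k|}$. Choose an element $u''$ in each cell, and set

$$v=[c_J]_{u''-7h}^{u''+7h}\ \text{ on }S_k,\qquad v=c_J\ \text{ elsewhere}.$$

For every $u$ in the cell, $|u-v|\le|u-c_J|$ on $S$, and $|u-v|\le14h$ on $S_k$. These functions $v$ form $\mathcal N_k$. □

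**Lemma 5.3.** *Let $\mu$ be a measure of mass at most one, and let $r\ge k^{-a}$. If $\mathcal N$ is an $r$-net of $\mathcal L$ for $\|\cdot\|_\mu$, then $\mathcal C_k(\mathcal N)$ is a $3r^\beta$-net of $\mathcal F_\beta$.*

**Proof:** The case $r\ge1$ is trivial. Otherwise, choose $j\ge0$ with $r^{\beta-1}\le2^j\le2r^{\beta-1}$, and set $\tilde f(x)=\inf_y\{f(y)+2^j\|x-y\|\}$. Then $2^{-j}\tilde f\in\mathcal L$ and

$$0\le f-\tilde f\le\sup_{d\ge0}(d^\beta-2^jd)\le r^\beta.$$

Some $v\in\mathcal N$ satisfies $\|\tilde f-2^jv\|_\mu\le2^jr\le2r^\beta$. Truncating $2^jv$ to $[-1,1]$ does not increase its distance to $f$. □

**Proof of Theorem 3.2:** Take $u,v$ as in (2.1) at level $K$, and put $Z=K^a|u-v|/(2C)$. Then

$$\int_{\{Z>\ln_+g\}}Z^2g\,d\nu\le\int Z^2e^Zd\nu\le\int e^{2Z}d\nu\le2.\tag{5.6}$$

On the rest of $S_K$, we have $|u-v|\le C\min(K^{-a}\ln_+g,K^{-s})$. Since $\Delta_K(g)\ge K^{-a}$, the set $\mathcal N_K$ is a $C\Delta_K(g)$-net of $\mathcal L$ for the measure $\mathbb 1_{S_K}g\,d\nu$. Also, $\mathcal N_k$ is a $Ck^{-a}$-net for $\nu$. By Lemma 5.3, there are $v_k\in\mathcal C_k$ and $v_K\in\mathcal C_K$ with

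$$\|f-v_k\|_\nu^2\le Ck^{-2a\beta},\qquad\int_{S_K}(f-v_K)^2g\,d\nu\le C\Delta_K(g)^{2\beta}.$$

Because $g\ge c_g$ and $w_i\le\mathbb 1_{S_K}(X_i)/c_g$, it follows that

$$\|f-v_K\|_\nu^2+E\|f-v_K\|_w^2\le C\Delta_K(g)^{2\beta}+4e^{-K}.\tag{5.7}$$

The weights $\mathbb 1_{S_K}(X_i)/g(X_i)$ are admissible in the minimization of $D$. Lemma A.2 therefore gives $ED(w)\le CN^{-1/4}+4e^{-K}$.

Next, write

$$\Gamma(v)-\Gamma(f)=\frac1n\sum_{i\le n}w_i(f-v)^2(X_i)+\frac2n\sum_{i\le n}w_i\epsilon_i(f-v)(X_i).$$

The chosen vector $w$ is unique, so the pairs $(X_i,w_i)$, $i\le N$, are exchangeable. Given their unordered collection, the first $n$ pairs are a sample without replacement, and the first term has mean $\|f-v\|_w^2$. Given the curves, the second term is centered Gaussian with variance at most $C/n$. By Lemma A.2, the variable

$$D'=\max_{v\in\mathcal C_k}\big|\Gamma(v)-\Gamma(f)-\|f-v\|_w^2\big|$$

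satisfies $ED'\le Cn^{-1/4}$.

The definition of $\hat f$ gives $\|\hat f-f\|_w\le\|v_k-f\|_w+\sqrt{2D'}$. Hence

$$\begin{aligned}\|\hat f-v_K\|_\nu&\le\|\hat f-v_K\|_w+\sqrt{D(w)}\\&\le\|v_k-v_K\|_w+2\|f-v_K\|_w+\sqrt{2D'}+\sqrt{D(w)}\\&\le\|v_k-v_K\|_\nu+2\|f-v_K\|_w+\sqrt{2D'}+2\sqrt{D(w)}.\end{aligned}$$

Together with (5.7), this proves the first assertion, since $n^{-1/4}+e^{-K}\le C(\ln n)^{-2a}$.

If $w_i=1/g(X_i)$, then $\Gamma(v)-\Gamma(f)$ has mean $\|f-v\|_\nu^2$. Lemma A.2 then gives $E\|\hat f-f\|_\nu^2\le\|f-v_k\|_\nu^2+Cn^{-1/4}$. □

**Proof of Theorem 3.1:** For $g\le M$, we have $\Delta_K(g)\le\min\{K^{-a}(1+\ln M),K^{-s}\}$. All the upper bounds thus follow from Theorem 3.2. It remains to prove the two lower bounds of (i) under (A1). Part (ii) then follows by taking $N=n$ and $M=\infty$.

*Step 1: a random Hölder function.* We use a max-stable field of the type introduced in [8]. Its logarithm is a truncated version of the random shifts of [22].

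Let $m=\lceil A\ln N\rceil$ and $h=12m^{-s}$. By (A1) and Lemma A.1(a), we can choose the constant $A\ge1$ so that

$$\sup_x\nu(B(x,2h))\le N^{-10}.\tag{5.8}$$

With $C_1$ as in (5.1), put $\lambda=(2C_1+6)m/h$ and $\delta=e^{-\lambda h}$. Note that $\lambda\asymp(\ln N)^{s+1}$. Define

$$\rho(x,z)=(e^{-\lambda\|x-z\|}-\delta)_+,\qquad\bar\rho(x)=\int\rho(x,z)\nu(dz).$$

By (5.1), outside a set of measure at most $2/N$,

$$\bar\rho(x)\ge(\sqrt\delta-\delta)e^{-C_1m}\ge N^2\delta.\tag{5.9}$$

The functions $\ln(\rho(\cdot,z)+\delta)$ are $\lambda$-Lipschitz, and hence so is $\ln(\bar\rho+\delta)$. The map $t\mapsto\ln\max(e^t-\delta,\delta)$ is 2-Lipschitz. Therefore $\ln\max(\rho(\cdot,z),\delta)$ and $\ln\max(\bar\rho,\delta)$ are $2\lambda$-Lipschitz.

Let $4\le L\le\ln N$. Put $p=(1/c_g-1)/2$, fix $r_0>0$ with $\nu(B(0,2r_0))\le p$, and set

$$\chi(x)=\left[\min\Big\{2-\frac{\|x\|}{r_0},\ \frac1L\ln\frac{\max(\bar\rho(x),\delta)}{N\delta}\Big\}\right]_0^1,\qquad O=\{\chi>0\}.$$

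For large $N$, the function $\chi$ is $2\lambda/L$-Lipschitz, and (5.9) gives $\nu(\chi=1)\ge c_0:=\nu(B(0,r_0))/2$. Moreover, $\nu(O)\le p$ and $\bar\rho>N\delta$ on $O$.

Let $(z_j,\zeta_j)$ be the points of a Poisson process on $S\times(0,\infty)$ with intensity $\nu(dz)\zeta^{-2}d\zeta$. For $x\in O$, define

$$V(x)=\sup_j\frac{\zeta_j\rho(x,z_j)}{\bar\rho(x)},\qquad U(x)=\Big[\frac{\ln V(x)}L\Big]_0^1.$$

This field has three properties.

- We have $P(V(x)\le t)=e^{-1/t}$. The law of $U(x)$ thus depends only on $L$, and $EU(x)\le\int_0^1e^{-Lu}du\le1/4$.
- The variable $U(x)$ depends only on the points with $z_j\in B(x,h)$. Values at sites more than $2h$ apart therefore depend on disjoint parts of the Poisson process.
- The event $\Omega_1=\{\sup_j\zeta_j\le N\}$ has probability at least $1-1/N$. On it, $\zeta_j\delta/\bar\rho(x)<1$ for $x\in O$, so replacing $\rho$ by $\max(\rho,\delta)$ in the numerator leaves $U$ unchanged. Hence $U$ is $4\lambda/L$-Lipschitz on $O$.

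Put $b=(L/\lambda)^\beta/10$, and define $f=b\chi(1-2U)$ on $O$ and $f=0$ elsewhere. On $\Omega_1$,

$$|f(x)-f(y)|\le b\min(2,10\lambda\|x-y\|/L)\le\|x-y\|^\beta,$$

so that $\pm f\in\mathcal F_\beta$ for large $N$.

*Step 2: known design.* Take $g=1$, and use Step 1 with $N=n$ and $L=4$. We may truncate any estimator to $[-b,b]$. Let $X_0\sim\nu$ be independent of everything else.

By (5.8), with probability at least $c_0-n^{-9}$, we have $\chi(X_0)=1$ and $\|X_0-X_i\|>2h$ for all $1\le i\le n$. Given such curves, $U(X_0)$ is independent of the responses. The Bayes risk is therefore at least $cb^2$. The event $\Omega_1^c$ contributes at most $4b^2/n$ to it. This proves

$$R_n^*\ge c(\ln n)^{-2\beta(s+1)}.$$

Additional curves with law $\nu$ carry no information on $f$, so the same bound holds for $R_{n,N}(M)$.

*Step 3: a random design.* Let $M'=\min(M,N)$. If $M'<e^6$, Step 2 already gives the lower bound in (3.3). Otherwise, use Step 1 with $L=\ln M'-2$.

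The law of $U(x)$ has an atom $e^{-1}$ at 0 and an atom of mass between $e^{-L}/2$ and $e^{-L}$ at 1. On $(0,1)$, it has the density $Le^{-Lu}\exp(-e^{-Lu})$, which lies in $[Le^{-L-1},L]$. Thus the law of $1-U(x)$ has a density $r\le e^{L+1}$ with respect to that of $U(x)$. Set

$$g_0=1+\mathbb 1_O\,r(U),\qquad I=\int g_0\,d\nu,\qquad g=g_0/I.$$

Then $1\le g_0\le M'$, and $\bar I:=EI=1+\nu(O)$. For $x\in O$ and any bounded measurable $F$,

$$E\big(g_0(x)F(U(x))\big)=EF(U(x))+EF(1-U(x)).\tag{5.10}$$

In words, weighting by the design makes the law of $f(x)$ symmetric, although $f$ has a positive mean under $\nu$.

By (5.8) and the independence property, $\operatorname{Var}I\le N^{-8}$ and $\operatorname{Var}\int f\,d\nu\le b^2N^{-10}$. Also, $E\int f\,d\nu\ge bc_0/2$. By Chebyshev's inequality, the event

$$\Omega_0=\Omega_1\cap\{|I-\bar I|\le N^{-2}\}\cap\Big\{\int f\,d\nu\ge bc_0/4\Big\}$$

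has probability $1-O(1/N)$. On this event, $I\le1+2p=1/c_g$ for large $N$, and so $g\in\mathcal G(M)$.

*Step 4: the sign of $f$ cannot be tested.* Let $\phi$ be the standard normal density. With respect to $\nu^{\otimes N}\otimes dy$, consider the subprobability densities

$$q_\pm(x,y)=E\Big(\mathbb 1_{\Omega_0}\prod_{i\le N}g(x_i)\prod_{i\le n}\phi(y_i\mp f(x_i))\Big)$$

and the probability density

$$q(x,y)=\bar I^{-N}\prod_{i\le n}E\big(g_0(x_i)\phi(y_i\mp f(x_i))\big)\prod_{n<i\le N}Eg_0(x_i).$$

By (5.10), and since $f=0$ outside $O$, the density $q$ does not depend on the sign.

Let $T$ be the set where the $x_i$ have mutual distances greater than $2h$. On $\Omega_0$, we have $I\ge(1-N^{-2})\bar I$. Using this bound, dropping the indicator and then using independence, we find

$$q_\pm\le(1-N^{-2})^{-N}q\quad\text{on }T.$$

Since $g\le N$, (5.8) gives $\int_Tq_\pm\ge P(\Omega_0)-N^{-7}$. Consequently,

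$$\int\min(q_+,q_-)\ge\int_T\big(q_++q_--\max(q_+,q_-)\big)\ge1-O(1/N).$$

On $\Omega_0$, an estimator whose $\nu$-integral does not have the correct sign is at distance at least $bc_0/4$ from the regression function $\pm f$. Hence

$$2R_{n,N}(M)\ge(bc_0/4)^2\int\min(q_+,q_-)\ge c\left(\frac{\ln M'}{(\ln N)^{s+1}}\right)^{2\beta}.$$

Together with Step 2, this completes the proof. □

**Proof of Theorem 4.1:** *Step 1: reduction to the estimation of $\mu$.* For probability measures on $S$, define the pseudometric

$$d(\mu,\mu')=\sup_{u,v\in\mathcal L}\big|\|u-v\|_\mu-\|u-v\|_{\mu'}\big|.$$

By Minkowski's inequality, every coupling $(X,X')$ of $\mu$ and $\mu'$ satisfies

$$d(\mu,\mu')^2\le4E\min(\|X-X'\|,2)^2.\tag{5.11}$$

The class $\mathcal L$ has a countable subset that is dense for pointwise convergence. We make all selections from this subset, which ensures measurability.

Let $k=k_n$, and let $\hat\mu$ be computed from the last $\lfloor N/2\rfloor$ curves. If $u\in\mathcal L$, then $u\circ\Phi\in\mathcal L$. By Theorem 2.1, $\mathcal L$ can therefore be split into at most $e^{\sqrt n}$ sets of $\|\cdot\|_\mu$-diameter at most $Ck^{-a}$. Their $\|\cdot\|_{\hat\mu}$-diameters are at most $Ck^{-a}+d(\hat\mu,\mu)$.

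Choose a set $\hat{\mathcal N}\subset\mathcal L$ of at most $e^{\sqrt n}$ points whose covering radius for $\|\cdot\|_{\hat\mu}$ is within $k^{-a}$ of the infimum. It is a $(Ck^{-a}+2d(\hat\mu,\mu))$-net of $\mathcal L$ for $\|\cdot\|_\mu$. Let $\hat f$ be the least squares estimator over $\mathcal C_k(\hat{\mathcal N})$ based on the first $\lfloor n/2\rfloor$ pairs, which are independent of $\hat\mu$. Lemmas 5.3 and A.2 and Jensen's inequality give

$$E\|\hat f-f\|_\mu^2\le C(\ln n)^{-2a\beta}+C\big(Ed(\hat\mu,\mu)^2\big)^\beta.\tag{5.12}$$

Taking $\hat\mu=\mu$ proves the upper bound for $Q_n^*$.

*Step 2: estimation of $\mu$.* Choose $K\asymp\ln N$ such that $|Z_K|$ and $|\Lambda_K|$ are at most $N^{1/5}$.

In case (ii), let $\hat\mu$ be the empirical measure. Split $S$ into $S_K^c$ and at most $|Z_K|$ cells of diameter at most $6K^{-s}$. On this partition, the expected total variation distance between $\nu$ and the empirical law of the $W_i$ is at most $CN^{-2/5}$. Couple these two laws so that they fall in the same cell as often as possible, and apply $\Phi$. By (5.11), $Ed(\hat\mu,\mu)^2\le CK^{-2s}$, as required.

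In case (i), use the Karhunen–Loève coordinates, and put $\eta=K^{-s-1/2}$ and $m=|\Lambda_K|$. Since $\|\partial_i\Phi\|^2\le\lambda_i$, Lemma 5.2 shows that $\Phi_K=\sum_{\alpha\in\Lambda_K}\Phi_\alpha H_\alpha$ satisfies $E\|\Phi-\Phi_K\|^2\le C\eta^2$. In particular, some orthogonal projection $P$ of rank $m$ satisfies $E\|X-PX\|^2\le C\eta^2$.

Divide the available curves into two halves. From the first, compute the empirical version $\hat\Sigma$ of $\Sigma=E(X\otimes X)$, and let $\hat P$ project on its $m$ leading eigenvectors. Then

$$\operatorname{tr}(\Sigma-\Sigma\hat P)\le\operatorname{tr}(\Sigma-\Sigma P)+2\sqrt m\,\|\hat\Sigma-\Sigma\|_{HS}.$$

The last term has expectation at most $C\sqrt{m/N}$, because $E\|X\|^4\le C$. It follows that $E\|\Phi-\hat P\Phi_K\|^2\le C\eta^2$.

The map $\hat P\Phi_K$ lies in a ball of constant radius in the $m^2$-dimensional space of maps $\sum_{\alpha\in\Lambda_K}z_\alpha H_\alpha$ with $z_\alpha$ in the range of $\hat P$. Take a minimal $\eta$-net of this ball, and let $\mu_1,\dots,\mu_R$ be the laws of its elements. Then $\ln R\le C\sqrt N$ and, by (5.11), $E\min_jd(\mu_j,\mu)^2\le C\eta^2$.

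We select among these laws by the minimum distance method of [26]. For each pair $(i,j)$, choose $(u,v)$ attaining at least half of the supremum that defines $d(\mu_i,\mu_j)$. Let $d_0\le d$ be the maximum over the chosen pairs $(u,v)$. Let $\mu'$ be the empirical measure of the second half, and let $\hat\mu$ minimize $d_0(\mu_j,\mu')$. For every $j$,

$$d(\hat\mu,\mu_j)\le2d_0(\hat\mu,\mu_j)\le4d_0(\mu_j,\mu')\le4d(\mu_j,\mu)+4d_0(\mu,\mu').$$

Lemma A.2 and the inequality $(\sqrt y-\sqrt z)^2\le|y-z|$ give $Ed_0(\mu,\mu')^2\le CN^{-1/4}$. Hence $Ed(\hat\mu,\mu)^2\le C\eta^2$. With (5.12), this proves the upper bounds.

*Step 3: lower bounds.* For $\Phi=\mathrm{Id}$, Step 2 of the proof of Theorem 3.1 gives the term in $n$, for both $Q_n^*$ and $Q_{n,N}$.

For the term in $N$, let $m\ge1$. We choose linear functionals $\xi_0$ and $\xi=(\xi_1,\dots,\xi_m)$ that are i.i.d. standard normal under $\nu$, unit vectors $(e_j)_{j\in\mathbb Z^m}$ in $S$, and a function $\psi\ge0$ on $\mathbb R^m$ that vanishes outside $(-1,1)^m$.

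- In case (i), take the first $m+1$ normalized principal components, orthonormal $e_j$, and $\psi(t)=\prod_i\cos(\pi t_i/2)$ on $(-1,1)^m$. Let $|\cdot|$ be the Euclidean norm and $\sigma=\sqrt{\lambda_{m+1}}$.
- In case (ii), take the normalized increments over $m+1$ equal intervals, functions $e_j$ with disjoint supports, and $\psi(t)=[2-2|t|_\infty]_0^1$. Let $|\cdot|=|\cdot|_\infty$ and $\sigma=1/(2\sqrt{m+1})$.

In both cases, $|\xi_0(x)|$ and $|\xi(x)|$ are at most $\|x\|/\sigma$. For independent uniform signs $\omega_j$, put

$$G(t)=\sum_j\omega_j\psi(t-j)e_j,\qquad\Phi(x)=\frac\sigma3\,[\xi_0(x)]_{-1}^1\,G(\xi(x)).$$

We have $\|G\|=1$, and $G$ is 2-Lipschitz for $|\cdot|$. This is immediate in case (ii). In case (i), $G$ is, up to an isometry, a tensor product of curves on the unit sphere with speed $\pi/2$. Its partial derivatives are then orthogonal and have norm $\pi/2$. In both cases, it follows that $\Phi$ is 1-Lipschitz, and $\Phi(0)=0$.

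Let $\mathcal K$ be the convex cone generated by the $\omega_je_j$, and let $f=\min(1,\operatorname{dist}(\cdot,\mathcal K))^\beta$. Then $f\in\mathcal F_\beta$. Since $\operatorname{dist}(z,\mathcal K)=\|z\|$ for $z\in-\mathcal K$,

$$f(\Phi(x))=\Big(\frac\sigma3\,[-\xi_0(x)]_0^1\Big)^\beta.$$

Let $X_0=\Phi(W_0)$ be a new curve. We have $P(|\xi(W_0)-\xi(W_i)|_\infty<2)=\pi_0^m$ for an absolute constant $\pi_0<1$. We can therefore choose $m\asymp\ln N$ so that, with probability at least $1/2$, these distances are at least 2 for all $1\le i\le N$.

On that event, change the sign of $\xi_0(W_0)$ and of all the $\omega_j$ with $|\xi(W_0)-j|_\infty<1$. This operation preserves the joint law of the Gaussian coordinates and the signs. It leaves $X_0,\dots,X_N$ and $Y_1,\dots,Y_n$ unchanged. When $|\xi_0(W_0)|\ge1$, it changes $f(X_0)$ by $(\sigma/3)^\beta$.

The Bayes risk is thus at least $c\sigma^{2\beta}$. This has order $(\ln N)^{-2\beta(s+1/2)}$ in case (i) and $(\ln N)^{-\beta}$ in case (ii). □

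**Proof of Proposition 4.1:** By (5.6) at level $k=k_n$, the set $\mathcal N_k$ is a $C\ell(g)k^{-a}$-net of $\mathcal L$ for $\|\cdot\|_\mu$. Lemma A.2 gives

$$E\|\hat f-f\|_\mu^2\le\min_{v\in\mathcal C_k}\|f-v\|_\mu^2+Cn^{-1/4},$$

and Lemma 5.3 concludes the proof. □

## APPENDIX

We collect the standard results used above.

**Lemma A.1** (see [4]). *Let $\nu$ be a centered Gaussian measure on a separable Banach space. Let $\mathbb H$ be its Cameron–Martin space, with unit ball $\mathbb K$. Let $B=B(0,h)$, and let $F$ be the standard normal distribution function.*

**(a)** *For every $x$, $\nu(x+B)\le\nu(B)$.*

**(b)** *For $z\in\mathbb H$, $\nu(z+B)\ge\exp(-\|z\|_{\mathbb H}^2/2)\nu(B)$.*

**(c)** *For $t\ge0$, $\nu(B+t\mathbb K)\ge F(F^{-1}(\nu(B))+t)$.*

**(d)** *Every orthonormal basis $(\varphi_i)$ of $\mathbb H$ gives an almost surely convergent expansion $W=\sum\xi_i\varphi_i$ with i.i.d. standard normal $\xi_i$. A 1-Lipschitz function $u$ has, almost everywhere, a gradient $\nabla u\in\mathbb H$ such that $|\langle\nabla u,z\rangle_{\mathbb H}|\le\|z\|$ for all $z\in\mathbb H$. This gradient vanishes almost everywhere on $\{u=0\}$.*

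**Lemma A.2** (a consequence of [14]). *Suppose that each of $T_1,\dots,T_R$ is either a centered Gaussian variable of variance at most $A^2/m$, or the centered average of $m$ terms bounded by $A$, drawn independently or without replacement from a finite population. Then*

$$E\max_{r\le R}|T_r|\le CA\sqrt{\ln(2R)/m}.$$
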